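# Multi-objective Evolutionary Algorithms are Better than Greedy, and Optimal: Maximizing Monotone Approximately Concave Minus Modular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

For subset selection with a size constraint, the simple multi-objective evolutionary algorithm GSEMO regularly outperforms greedy algorithms in experiments. Its general guarantee, however, only equals theirs: $1-e^{-\gamma}$, where $\gamma$ is the submodularity ratio. This paper proves a worst-case advantage and determines it exactly. We supplement $\gamma$ by a parameter $\mu\in[0,1)$ that measures how informative the deletion of one item is. The case $\mu=0$ is the class studied so far, whereas sparse regression and Bayesian experimental design have $\mu>0$. We prove that the unmodified GSEMO, knowing neither parameter, approaches the ratio $1-(1-\gamma\mu)^{1/\mu}$ in polynomial expected time. We also prove that no algorithm with subexponentially many function evaluations does better, and that the greedy algorithm stays at $1-e^{-\gamma}$ for every $\mu$. When a modular cost is subtracted, the GSEMO with a new distorted objective attains the optimal trade-off between value and cost.

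## 1 Introduction

Evolutionary algorithms (EAs) need little more than the ability to evaluate solutions, so a theory of their success should cover whole problem classes. Such a theory is well developed for subset selection, where a monotone set function $g$ on $n$ items is maximized over the sets of size at most $k$.

Friedrich and Neumann (2015) showed that for submodular $g$, the multi-objective EA called GSEMO reaches the ratio $1-1/e$ of the greedy algorithm (Nemhauser et al., 1978). Qian et al. (2015, 2019) showed that it also reaches the greedy ratio $1-e^{-\gamma}$ (Das and Kempe, 2011) when $g$ has submodularity ratio $\gamma$. Qian (2021), our starting point, subtracted a non-negative modular cost $c$:

$$\arg\max\nolimits_{X\subseteq V}\ g(X)-c(X)\qquad\text{s.t.}\qquad |X|\le k.\tag{1}$$

With a distorted objective, the GSEMO obtains $(1-e^{-\gamma})g(Y)-c(Y)$ for an optimal set $Y$. This is the guarantee of the distorted greedy algorithm of Harshaw et al. (2019).

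All these proofs let the GSEMO imitate a greedy algorithm, so they cannot show that it is better. Yet it is better in experiments, for instance in those of Qian (2021) on Bayesian experimental design. Advantages have been proved for a special family of covariance matrices (Qian et al., 2015), under noise (Qian et al., 2017) and under changing constraints (Roostapour et al., 2019). In terms of $\gamma$ alone none is possible, since $1-e^{-\gamma}$ is optimal (Harshaw et al., 2019). The question is therefore which property of the applications the GSEMO exploits beyond $\gamma$, and how much it gains.

We answer this by analyzing the mutations that delete an item. Their effect is governed by a second parameter $\mu$, which leads to the class of $(\gamma,\mu)$-concave functions in Definition 1. Let

$$\psi(t)=1-(1-\gamma\mu t)_+^{1/\mu},\tag{2}$$

where $u_+=\max\{u,0\}$, and let $\psi(t)=1-e^{-\gamma t}$ if $\mu=0$. We prove the following.

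- Without costs, the unmodified GSEMO approaches the ratio $\psi(1)$ (Theorem 1). This exceeds $1-e^{-\gamma}$ whenever $\mu>0$.
- With costs, it approaches $\psi(t)g(Y)-t\,c(Y)$ for any chosen $t\in[0,1]$, using a new distortion (Theorem 2).
- Both guarantees are optimal among all algorithms with subexponentially many evaluations (Theorem 3).
- The greedy and distorted greedy algorithms gain nothing from $\mu$ in the worst case (Theorem 4).

**Table 1.** Guarantees under a size constraint, omitting $\epsilon$ and $O(1/k)$ terms.

| Monotone $g$ | (Distorted) greedy | GSEMO | Analysis of the GSEMO |
|---|---|---|---|
| Submodular | $1-1/e$ | the same | Friedrich and Neumann (2015) |
| Ratio $\gamma$ | $1-e^{-\gamma}$ | the same | Qian et al. (2015, 2019) |
| Ratio $\gamma$, with costs | $(1-e^{-\gamma})g(Y)-c(Y)$ | the same | Qian (2021) |
| $(\gamma,\mu)$-concave | exactly $1-e^{-\gamma}$ | $1-(1-\gamma\mu)^{1/\mu}$, optimal | This work |
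| $(\gamma,\mu)$-concave, with costs | $(1-e^{-\gamma})g(Y)-c(Y)$ | $\max_{t\in[0,1]}\{\psi(t)g(Y)-t\,c(Y)\}$, optimal | This work |

For sparse regression and Bayesian experimental design, one can take $\gamma=\mu=\lambda$, where $\lambda$ is the usual eigenvalue bound on the submodularity ratio. The guarantee of the GSEMO thus rises from $1-e^{-\lambda}$, which never exceeds $0.633$, to $1-(1-\lambda^2)^{1/\lambda}$, which tends to 1 as $\lambda\to1$. The ratio of the greedy algorithm stays bounded away from 1 on these very problems (Example 1).

The closest earlier work concerns sparse optimization. Shalev-Shwartz et al. (2010) and Zhang (2011) compared the gain of an addition with the loss of a deletion, and such methods approach the optimum with $O(k/\lambda^2)$ items. Fujii (2020) proved that exchange local search with $k$ items achieves the inverse square of a restricted condition number. We use the same kind of comparison, but apply it along the whole Pareto front. The resulting ratio exceeds both $1-e^{-\lambda}$ and $\lambda^2$. Thiery and Ward (2022) and Fu et al. (2026) use another parameter based on deletions, for matroid constraints. Their classes contain all monotone submodular functions, so their ratios cannot exceed $1-1/e$.

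Section 2 defines the problem class and Section 3 describes the GSEMO. Section 4 proves the four theorems, Section 5 gives applications, and Section 6 concludes.

## 2 Maximizing Monotone Approximately Concave Minus Modular Functions with a Size Constraint

Let $V$ be a set of $n$ items. For a set function $f$, a set $X$, and items $v\notin X$ and $u\in X$, write

$$f_v^+(X)=f(X\cup\{v\})-f(X),\qquad f_u^-(X)=f(X)-f(X\setminus\{u\}).$$

We omit $X$ when it is clear.

**Definition 1 (Approximate Concavity).** Let $\gamma\in(0,1]$ and $\mu\in[0,1)$. A set function $g$ is *$(\gamma,\mu)$-concave* if for all $X,Y\subseteq V$,

$$g(Y)\le g(X)+\frac1\gamma\sum_{v\in Y\setminus X}g_v^+(X)-\mu\sum_{u\in X\setminus Y}g_u^-(X).\tag{3}$$

This relaxes the statement that a concave function lies below its tangent planes. A monotone function is $(\gamma,0)$-concave if and only if its submodularity ratio, as defined in Qian (2021), is at least $\gamma$. Indeed, that definition is Eq. (3) for $X\subseteq Y$, and the other pairs follow from $g(Y)\le g(X\cup Y)$. For monotone $g$, both parameters may be replaced by lower bounds.

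The parameter $\mu$ should not be confused with curvature (Conforti and Cornuéjols, 1984; Bian et al., 2017). Curvature compares marginal gains at distant sets, and bounding it also helps the greedy algorithm. Eq. (3) involves only the marginals at $X$.

**Definition 2 (The Problem).** Given a non-negative monotone $(\gamma,\mu)$-concave function $g$, costs $c_v\ge0$ with $c(X)=\sum_{v\in X}c_v$, and a budget $1\le k\le n$, solve Eq. (1).

The function $g$ is accessed through a value oracle. Throughout, we write

$$\mathrm{OPT}_k=\max_{|Y|\le k}g(Y),\qquad \nu=\gamma\mu,\qquad r_j=k-\nu j,\qquad d_j=1-\psi(j/k).$$

The function $\psi$ is non-decreasing and concave, and $\psi(t)\le\gamma t$. If $d_j>0$, then $r_j>0$, and the convex function $u\mapsto1-\psi(u/k)$ has derivative $-\gamma d_j/r_j$ at $j$. Hence

$$d_{j+1}\ge d_j(1-\gamma/r_j),\qquad\text{and}\qquad d_{j-1}\ge d_j(1+\gamma/r_j)\ \text{ if } j\ge1.\tag{4}$$

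Since $\nu<1$ and costs are non-negative, we also have

$$c(Y\setminus X)-\nu\,c(X\setminus Y)\le c(Y)-\nu\,c(X).\tag{5}$$

## 3 Multi-objective Evolutionary Algorithms

We identify sets with bit strings. The GSEMO maximizes an objective $f_1(X)$ together with $f_2(X)=-|X|$. A solution *weakly dominates* another if it is at least as good in both objectives, and *dominates* it if it is also strictly better in one.

**Algorithm 1 (GSEMO).**

1. Let the population $P$ consist of one uniformly random solution.
2. Repeat:
   - Select $X\in P$ uniformly, and flip each bit independently with probability $1/n$ to obtain $X'$.
   - Unless a member of $P$ dominates $X'$, remove the members that $X'$ weakly dominates and insert $X'$.
3. On termination, return the feasible member of $P$ with the largest value of $g-c$.

Running time is the number of evaluations. A *neighbor* of $X$ differs from $X$ in one item. We use the following known facts.

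**Lemma 1** (Friedrich and Neumann, 2015; Qian, 2021). *For any $f_1$, we always have $|P|\le n+1$. The empty set enters $P$ in $O(n^2\log n)$ expected time and never leaves. Each iteration creates any specified neighbor of any specified member of $P$ with probability at least $1/(en(n+1))$.*

Without costs, we simply use $f_1=g$. With costs, we choose a target size $\ell\in\{1,\dots,k\}$ and a constant $\Lambda>g(V)+c(V)$, and use

$$f_1(X)=\omega_{|X|}\,g(X)-c(X)+\Lambda|X|,\qquad \omega_j=\prod_{i=j}^{\ell-1}\frac{r_i-\gamma}{r_i-\nu},\tag{6}$$

where $\omega_j=1$ for $j\ge\ell$. For $\mu=0$ and $\ell=k$, these are the weights $(1-\gamma/k)^{k-j}$ of Harshaw et al. (2019) and Qian (2021). As $\mu\to1$, all weights tend to 1.

When using Eq. (6), we follow Qian (2021) in adding $k$ dummy items that affect neither $g$ nor $c$. This preserves Eq. (3) and at most doubles $n$.

## 4 Theoretical Analysis

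Theorem 1 bounds the whole Pareto front of the unmodified GSEMO. None of $\gamma,\mu,k,\ell,\epsilon$ is used during the run.

**Theorem 1.** *Let $g$ be non-negative, monotone and $(\gamma,\mu)$-concave. Let $k,\ell\in\{1,\dots,n\}$ and $\epsilon\in(0,1)$. The GSEMO with $f_1=g$ finds, in $O(n^2(\log n+\ell/\epsilon))$ expected time, a set $X$ with*

$$|X|\le\ell\qquad\text{and}\qquad g(X)\ge(1-\epsilon)\,\psi(\ell/k)\,\mathrm{OPT}_k.$$

We prove more generally that the GSEMO with $f_1=f$ reaches the value $(1-\epsilon)\psi(\ell/k)T$ under the following conditions: $f(\emptyset)\ge0$, $T>0$, and some $Y$ with $|Y|\le k$ satisfies

$$\sum_{v\in Y\setminus X}f_v^+(X)-\nu\sum_{u\in X\setminus Y}f_u^-(X)\ge\gamma\,(T-f(X))\qquad\text{whenever }|X|<\ell.\tag{7}$$

By Eq. (3), this holds for $f=g$ and $T=\mathrm{OPT}_k$. The case $\mathrm{OPT}_k=0$ is trivial.

Put $h(X)=(1-\epsilon)T-f(X)$ and $\eta=\gamma\epsilon T/(2k)$. Earlier analyses track a solution whose size grows step by step. We instead track the solution that minimizes $h(X)/d_{|X|}$, whatever its size. Lemma 2 shows that one addition or one deletion improves it.

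**Lemma 2.** *Let $j=|X|<\ell$, $d_j>0$ and $\xi=h(X)/d_j>0$. Then $X$ has a neighbor $X'$ with $h(X')\le\xi\,d_{|X'|}-\eta$.*

*Proof.* Let $\theta=\gamma h(X)/r_j>0$. By Eq. (4), $\xi d_{j+1}\ge h(X)-\theta$, and $\xi d_{j-1}\ge h(X)+\theta$ if $j\ge1$. It therefore suffices to find $v\notin X$ with $f_v^+\ge\theta+\eta$, or $u\in X$ with $f_u^-\le\theta-\eta$.

Suppose that neither exists, and let $s=|X\cap Y|$. Then Eq. (7) gives

$$\begin{aligned}\gamma h(X)+\gamma\epsilon T&\le(k-s)(\theta+\eta)-\nu(j-s)(\theta-\eta)\\&\le r_j\theta+(k+\nu j)\eta\\&<\gamma h(X)+2k\eta.\end{aligned}$$

The second inequality uses $\nu<1$, and the third uses $\nu j<k$. This contradicts $2k\eta=\gamma\epsilon T$. $\square$

**Proof of Theorem 1.** By Lemma 1, we may start when $\emptyset\in P$. Put $\bar T=(1-\epsilon)T$. The goal is reached once $P$ contains a set $X$ with $|X|\le\ell$ and $h(X)\le d_\ell\bar T$. Until then, define

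$$\xi=\min\{h(X)/d_{|X|}:\ X\in P,\ |X|\le\ell,\ d_{|X|}>0\}.$$

The empty set shows that $\xi\le\bar T$. Since the goal is not reached and $d_j\le1$, we have $\xi>d_\ell\bar T\ge0$. A minimizer has size less than $\ell$, because otherwise it would meet the goal.

A member leaves $P$ only for a solution with no larger size and no larger $h$. As $d_j$ is non-increasing, $\xi$ never increases.

Suppose that the neighbor given by Lemma 2 is created from a minimizer. Afterwards, $P$ contains this neighbor or a solution dominating it. In either case, $P$ contains a set $Z$ with $|Z|\le\ell$ and $h(Z)\le\xi d_{|Z|}-\eta$. If $d_{|Z|}=0$, the goal is reached. Otherwise, $\xi$ drops by at least $\eta$.

Before the goal is reached, $\xi$ can drop by less than $(1-d_\ell)\bar T\le\gamma\ell T/k$ in total. Thus $\lceil2\ell/\epsilon\rceil$ such events suffice. By Lemma 1, each takes $O(n^2)$ expected time. $\square$

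If the run starts from $\emptyset$ and discards solutions of size at least $2k$, then $|P|\le2k$, and the time for $\ell=k$ becomes $O(k^2n/\epsilon)$.

The proof did not use monotonicity, so it also covers the undistorted objective $f=g-c$. Let $c_{\max}$ be the largest cost of a feasible set. By Eqs. (3) and (5), Eq. (7) holds for $\ell=k$ with

$$T=g(Y)-c(Y)/\gamma-(1-\mu)c_{\max}.$$

The GSEMO with $f_1=g-c$ therefore reaches $(1-\epsilon)\psi(1)T$, which tends to $(1-\epsilon)(g(Y)-c(Y))$ as $\gamma,\mu\to1$. This is consistent with the observation of Qian (2021) that the undistorted objective works well on Bayesian design. In the vertex cover example where that paper proves it to fail, Eq. (3) forces $\mu\le1/n$.

### 4.1 GSEMO with Costs

The distortion in Eq. (6) removes the dependence on $c_{\max}$.

**Theorem 2.** *Consider the problem in Definition 2. Let $|Y|\le k$, $\epsilon\in(0,1)$, $t=\ell/k\le1$ and $\kappa=\nu/((1-\nu)k)$. The GSEMO with the objective in Eq. (6) finds, in $O(n^2(\log n+k/\epsilon))$ expected time, a set $X$ with $|X|\le\ell$ and*

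$$g(X)-c(X)\ge(\psi(t)-\epsilon-\kappa)\,g(Y)-t\,c(Y).$$

If $g(Y)=0$, the empty set suffices, so assume $g(Y)>0$. We first record some properties of the weights. For $j<\ell$, we have $r_j\ge1\ge\gamma$, so $0\le\omega_j\le\omega_{j+1}\le1$. Let

$$\Delta_j=\omega_{j+1}-\omega_j=\omega_{j+1}(\gamma-\nu)/r_{j+1}.$$

From $\omega_j(r_j-\nu)=\omega_{j+1}(r_j-\gamma)$, $r_{j+1}\ge(1-\nu)k$ and $\gamma-\nu\le\gamma(1-\nu)$, we get

$$r_j\Delta_j=\gamma\omega_{j+1}-\nu\omega_j,\qquad \Delta_j\le\frac{\gamma\omega_{j+1}}k,\qquad \Delta_j-\Delta_{j-1}=\frac{\gamma\Delta_j}{r_j}\ \ (j\ge1).\tag{8}$$

In this subsection, put $\eta=\epsilon g(Y)/(2k)$, $\bar c=c(Y)+(\epsilon+\kappa)g(Y)$, and

$$h(X)=\omega_{|X|}\big(g(Y)-g(X)\big)+c(X)-|X|\,\bar c/k.$$

**Lemma 3.** *Let $j=|X|<\ell$ and $\xi=h(X)/r_j$.*

*(a) Some neighbor $X'$ of $X$ has $h(X')\le\xi\,r_{|X'|}-\eta$.*

*(b) Some $v\notin X$ has $h(X\cup\{v\})\le h(X)$.*

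*Proof.* Let $D=g(Y)-g(X)\le g(Y)$. For $v\notin X$ and $u\in X$, let

$$a_v=\omega_{j+1}g_v^+-c_v,\qquad b_u=\omega_{j+1}g_u^--c_u.$$

As $j<k$, some dummy item $v$ lies outside $X$, and it has $a_v=0$.

(a) Let $\theta=\Delta_jD-\bar c/k+\nu\xi$ and $\beta=\gamma\Delta_jg(Y)/r_j\ge0$. By Eq. (8),

$$r_j\theta=\gamma\omega_{j+1}D+\nu c(X)-\bar c,\qquad \nu j\beta\le\kappa g(Y).$$

Expanding the definition of $h$ gives

$$\begin{aligned}h(X\cup\{v\})-\xi r_{j+1}&=\theta-a_v,\\ h(X\setminus\{u\})-\xi r_{j-1}&=-\theta+(\Delta_j-\Delta_{j-1})D+\omega_{j-1}g_u^--c_u\le-\theta+\beta+b_u.\end{aligned}$$

The inequality uses Eq. (8) and $g_u^-\ge0$.

Suppose that (a) fails. Then $a_v<\theta+\eta$ for all $v\notin X$, and $b_u>\theta-\eta-\beta$ for all $u\in X$. The dummy item shows that $\theta+\eta>0$. Let

$$S=\sum_{v\in Y\setminus X}a_v-\nu\sum_{u\in X\setminus Y}b_u,\qquad s=|X\cap Y|.$$

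On the one hand,

$$\begin{aligned}S&\le(k-s)(\theta+\eta)-\nu(j-s)(\theta-\eta-\beta)\\&\le r_j(\theta+\eta)+\nu j(2\eta+\beta)\\&<r_j\theta+(\epsilon+\kappa)g(Y).\end{aligned}$$

On the other hand, Eqs. (3) and (5) give

$$S\ge\gamma\omega_{j+1}D-c(Y)+\nu c(X)=r_j\theta+(\epsilon+\kappa)g(Y),$$

a contradiction.

(b) We have $h(X\cup\{v\})-h(X)=\Delta_jD-\bar c/k-a_v$. If $D\le0$, take a dummy item. Otherwise, take $v$ with the largest $a_v$. This value is non-negative, so Eq. (3), monotonicity and Eq. (8) give

$$ka_v\ge\sum_{w\in Y\setminus X}a_w\ge\gamma\omega_{j+1}D-c(Y)\ge k\Delta_jD-\bar c.\qquad\square$$

**Proof of Theorem 2.** By the choice of $\Lambda$, solutions of different sizes are incomparable. Among solutions of one size, a larger $f_1$ means a smaller $h$. So for each size seen, $P$ keeps a solution with the least $h$ seen.

Once $\emptyset\in P$, the quantity

$$\xi=\min\{h(X)/r_{|X|}:\ X\in P,\ |X|\le\ell\}$$

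is at most $\omega_0g(Y)/k$ and never increases. While a minimizer has size less than $\ell$, the mutation in Lemma 3(a) lowers $\xi$ by at least $\eta/k$. After at most $\lceil2k/\epsilon\rceil$ such mutations, either a minimizer has size $\ell$, or $\xi\le0$.

In the latter case, apply Lemma 3(b) to the largest member with size at most $\ell$ and $h\le0$. At most $\ell$ further mutations give a member of size $\ell$ with $h\le0$.

In both cases, by Lemma 1, we obtain within the stated time a set $X$ of size $\ell$ with

$$h(X)\le\frac{r_\ell\,\omega_0}{k}\,g(Y)=g(Y)\prod_{i=0}^{\ell-1}\Big(1-\frac\gamma{r_i}\Big)\le d_\ell\,g(Y).$$

The last step is Eq. (4). Since $\omega_\ell=1$, this says $g(X)-c(X)\ge\psi(t)g(Y)-t\bar c$, which implies the theorem. $\square$

Taking the best result over $\ell=1,\dots,k$ yields, for fixed $\gamma$ and $\mu$, the value

$$\max_{t\in[0,1]}\{\psi(t)g(Y)-t\,c(Y)\}-\big(\epsilon+O(1/k)\big)g(Y).\tag{9}$$

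Note that Theorems 1 and 2 use Eq. (3) only for $|X|<\ell$ and $|Y|\le k$.

### 4.2 No Algorithm is Better than GSEMO

**Theorem 3.** *Fix $\gamma\in(0,1]$, $\mu\in[0,1)$ and $\epsilon\in(0,1)$. For every large $k$ and some $n=\Theta(k)$, there is a distribution over non-negative monotone $(\gamma,\mu)$-concave functions $g$ with $\mathrm{OPT}_k\ge1$ for which the following holds. Every algorithm using $2^{o(n)}$ evaluations returns, with probability $1-2^{-\Omega(n)}$, a set $X$ with*

$$g(X)\le\psi(|X|/k)+\epsilon(1+|X|/k).$$

*If $\gamma=1$, these functions are submodular.*

Thus Theorem 1 is optimal for every fixed ratio $\ell/k$. Now give each item the cost $\theta/k$. Some feasible set has $g\ge1$ and cost $\theta$, while algorithms obtain at most $\max_{t\in[0,1]}\{\psi(t)-t\theta\}+2\epsilon$. Hence Eq. (9) is optimal at every cost level.

For $\mu=0$, this addresses the optimality question raised in Qian (2021). As a guarantee against a feasible set $Y$, the value $(1-e^{-\gamma})g(Y)-c(Y)$ is best possible exactly when $c(Y)\le\gamma e^{-\gamma}g(Y)$. For submodular $g$, this kind of trade-off was studied by Bodek and Feldman (2022).

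The proof hides a good set in a function that appears to depend only on size, as in Nemhauser and Wolsey (1978), Vondrák (2013) and Harshaw et al. (2019). The difficulty is to satisfy Eq. (3) for all pairs of sets. Lemma 4 reduces this to a continuous inequality.

**Lemma 4.** *Fix $\delta>0$ and $\zeta\ge0$. Let $F$ be a non-negative, non-decreasing function with Lipschitz gradient on a box $\prod_i[0,N_i]$. Suppose that for all points $y,y'$,*

$$F(y')-F(y)\le\sum_i\partial_iF(y)\max\Big\{\frac{y_i'-y_i}\gamma,\ \mu(y_i'-y_i)\Big\}+\zeta\|y'-y\|_1.\tag{10}$$

*Suppose also that one of the following holds:*

*(a) $\gamma<1$ and $\zeta<\delta\min\{1-\gamma,1-\mu\}$;*

*(b) $\gamma=1$, $\zeta=0$, and each $\partial_iF$ is non-increasing in every coordinate.*

*Let $V$ be the disjoint union of groups $V_i$ of sizes $N_ik$, and let $q(t)=t+1-e^{-t}$. Then for large $k$,*

$$g(X)=F\big((|X\cap V_i|/k)_i\big)+\delta\,q(|X|/k)$$

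*is non-negative, monotone and $(\gamma,\mu)$-concave. In case (b), it is also submodular.*

*Proof.* Non-negativity, monotonicity and, in case (b), submodularity are immediate. Fix $X$ and $Y$, and let $n^+=|Y\setminus X|$ and $n^-=|X\setminus Y|$. The *slack* of a function is the right side of Eq. (3) minus the left side. It is linear in the function.

Each marginal of the first term of $g$ equals $\partial_iF/k+O(1/k^2)$. Moreover, $\max\{(a-b)/\gamma,\mu(a-b)\}\le a/\gamma-\mu b$ for $a,b\ge0$. So by Eq. (10), the first term has slack at least $-(n^++n^-)(\zeta/k+O(1/k^2))$.

Let $q^+$ and $q^-$ be the forward and backward differences of $j\mapsto q(j/k)$ at $|X|$. Then $q^+\ge1/k$ and $q^-\le q^++1/k^2$. By concavity,

$$W=q(|X|/k)+(n^+-n^-)q^+-q(|Y|/k)\ge0.$$

Thus, for a constant $K>0$, the slack of $g$ is at least

$$\frac{(\delta(1-\gamma)-\zeta)n^++(\delta(1-\mu)-\zeta)n^-}k-\frac{K(n^++n^-)}{k^2}+\delta W.\tag{11}$$

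In case (a), this is non-negative for large $k$.

In case (b), Eq. (3) follows from submodularity if $n^-=0$. So let $n^-\ge1$, and put $\beta=\delta(1-\mu)/(2K)$. If $n^+\le\beta kn^-$, the first term of Eq. (11) outweighs the second for large $k$. Otherwise $n^+-n^-\ge\beta k-1$. Then $W=\Omega(1)$, because $q$ is strongly concave on $[0,\sum_iN_i]$, while the second term is $O(1/k)$. $\square$

Lemma 5 provides the core of the hard function. Write $\langle u\rangle=\max\{u,\mu u\}$, which is subadditive. For $\mu>0$ and $a,b\ge0$, define

$$E(a,b)=s^{p-1}(s-a)_+,\qquad\text{where }s=(1-\nu b)_+\text{ and }p=1/\mu.$$

Thus $E(0,b)=1-\psi(b)$ and $E(1,0)=0$. At a point with $E>0$, put

$$A=-\partial_aE=s^{p-1},\qquad B=-\partial_bE=\gamma A\big(1-(1-\mu)a/s\big).$$

These satisfy

$$\nu A\le B\le\gamma A\le1,\qquad E+\mu Aa=Bs/\gamma.\tag{12}$$

**Lemma 5.** *If $E(a,b)>0$, then for all $a',b'\ge0$,*

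$$E(a,b)-E(a',b')\le A\langle a'-a\rangle+B\langle b'-b\rangle.$$

*Proof.* Write $E$ and $E'$ for the two values. The map $s\mapsto s^{p-1}(s-a)_+$ is non-decreasing and vanishes on $[0,a]$. For $s>a$, its second derivative is $(p-1)s^{p-3}(ps-(p-2)a)\ge0$. So it is convex, and $E$ is convex in $b$ for each fixed $a$.

(1) Let $b'\le b$. Then

$$E'\ge A\big(s+\nu(b-b')-a'\big)=E-A(a'-a)+\nu A(b-b').$$

The claim follows from $\nu A\ge\mu B$ and $u\le\langle u\rangle$.

(2) Let $b'>b$ and $a'\ge a$. By convexity in $b$,

$$E'\ge E(a,b')-A(a'-a)\ge E-B(b'-b)-A(a'-a).$$

(3) Let $b'>b$ and $a'<a$. We need $E'\ge E+\mu A(a-a')-B(b'-b)$. If $\gamma(b'-b)>s$, the right side is at most $E+\mu Aa-Bs/\gamma=0$. Otherwise, the tangent in $b$ at $(a',b)$ gives

$$E'\ge E+A(a-a')\Big(1-(1-\mu)\frac{\gamma(b'-b)}s\Big)-B(b'-b),$$

and the factor in large parentheses is at least $\mu$. $\square$

We also need a switch $\alpha$ that conceals the first few items of the hidden set. Fix $\delta\in(0,1)$.

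- If $\gamma=1$, let $\zeta=0$, $x_0=x_1=\delta$ and $\alpha(x)=(x-x_0)_+$.
- If $\gamma<1$, let $\zeta=\frac\delta2\min\{1-\gamma,1-\mu\}$, $x_1=\zeta\delta$ and $x_0=x_1e^{-1/\zeta}$. Define $\alpha(0)=0$ and $\alpha'(x)=\min\{1,(\zeta\ln(x/x_0))_+\}$.

In both cases, $\alpha$ is convex, vanishes on $[0,x_0]$, and has slope 1 beyond $x_1\le\delta$. For $\gamma<1$, we have $x\alpha'(x)-\alpha(x)=\int_0^xu\,\alpha''(u)\,du\le\zeta x$. Therefore

$$\frac{\alpha(x)-\alpha(x')}{x-x'}\ge\frac{\alpha(x)}x\ge\alpha'(x)-\zeta\qquad\text{for }0\le x'<x.\tag{13}$$

**Proof of Theorem 3.** We may assume $\mu>0$. Indeed, $\psi$ converges uniformly as $\mu\to0$, and the class for $\mu=0$ contains the others.

*The function.* Let $\delta=\epsilon/2$ and $H(u)=\int_0^u\min\{1,(w/\delta-1)_+\}\,dw$. Then $H$ is convex and vanishes on $[0,\delta]$. It satisfies $0\le H'\le1$ and $u-2\delta\le H(u)\le u$. Fix an integer $N\ge2(1+1/\nu)/x_0$. On $[0,1]\times[0,N]$, define

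$$F(x,z)=1-H\big(E(a,b)\big),\qquad a=\alpha(x),\quad b=z+x-\alpha(x).$$

This function is non-negative and non-decreasing. Where $E\le\delta$, it takes its maximum value 1 and has zero gradient, so Eq. (10) holds there. Where $E>\delta$, we have $s\ge s-a>\delta$, and

$$\partial_xF=H'(E)\,M,\qquad \partial_zF=H'(E)\,B,\qquad\text{with }M=B+\alpha'(x)(A-B).$$

If $\gamma=1$, then $B=A$ for $x\le x_0$, so $M=A$ on both sides of $x_0$. Hence the gradient is Lipschitz in all cases. Since $E$, $A$ and $B$ are non-increasing in $a$ and $b$, the partial derivatives for $\gamma=1$ are non-increasing, as Lemma 4(b) requires.

*Verifying Eq. (10).* Let $(x,z)$ have $E>\delta$, and let $(x',z')$ be any point, with corresponding values $a',b',E'$. By convexity of $H$,

$$F(x',z')-F(x,z)\le H'(E)(E-E').$$

Let $\bar\alpha\in[0,1]$ be the mean slope of $\alpha$ between $x$ and $x'$, and let $\bar M=B+\bar\alpha(A-B)$. Lemma 5 and subadditivity give

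$$E-E'\le\bar M\langle x'-x\rangle+B\langle z'-z\rangle.$$

Thus Eq. (10) holds provided that $\bar M\le M/\gamma+\zeta$ when $x'>x$, and $\bar M\ge M-\zeta$ when $x'<x$.

Let $x'>x$. We have $\bar M\le A$. If $\gamma=1$ or $x\ge x_1$, then $M=A$. Otherwise $a/s\le x_1/\delta=\zeta$, so $M/\gamma\ge B/\gamma\ge A-\zeta$.

Let $x'<x$. For $\gamma<1$, Eq. (13) gives $\bar M\ge M-\zeta$. For $\gamma=1$, we have $\bar M=M$ unless $x'<x_0<x$.

We check this last case directly. Here $a'=0$, $x-x'=a+(x_0-x')$, and $b'-b=(z'-z)-(x_0-x')$. By Eq. (12),

$$E+\mu A(x-x')-B\langle z'-z\rangle\le B\big(s-(b'-b)\big)\le A\big(s-(b'-b)\big)_+\le E'.$$

The last step uses the tangent of $E(0,\cdot)$ at $b$. So Eq. (10) holds here too.

*Hiding the set.* Let $n=(N+1)k$, and let $O\subseteq V$ be a uniformly random set of size $k$. Apply Lemma 4 to the groups $O$ and $V\setminus O$ to obtain $g$. At $X=O$ we have $a\ge1-\delta$, so $E\le\delta$ and $g(O)\ge1$.

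With $t=|X|/k$, define

$$g_0(X)=1-H(1-\psi(t))+\delta q(t)\le\psi(t)+\epsilon(1+t).$$

This function does not depend on $O$. It equals $g(X)$ if $|X\cap O|\le x_0k$. It also equals $g(X)$ if $|X|\ge(1+1/\nu)k$, since then $E=0=1-\psi(t)$.

For any fixed smaller set $X$, the mean of $|X\cap O|$ is at most $x_0k/2$. By the inequality of Hoeffding (1963) for sampling without replacement,

$$\Pr[g(X)\ne g_0(X)]\le e^{-x_0^2k/2}.$$

Fix the random bits of an algorithm and run it on $g_0$. Its queries and its output are independent of $O$. By a union bound, $g$ agrees with $g_0$ on all of them with probability $1-2^{-\Omega(n)}$. In that event, the run on $g$ is identical, and its output satisfies $g(X)=g_0(X)$. $\square$

### 4.3 Greedy Fails to Exploit $\mu$

The greedy algorithm adds an item of largest marginal gain $k$ times. When $c=0$ and all gains are positive, the distorted greedy algorithm makes the same choices.

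**Theorem 4.** *For all $\gamma\in(0,1]$, $\mu\in[0,1)$ and $\epsilon>0$, there are a non-negative monotone $(\gamma,\mu)$-concave function $g$ and a budget $k$ for which both algorithms obtain at most $(1-e^{-\gamma}+\epsilon)\mathrm{OPT}_k$. If $\gamma=1$, this function is submodular.*

We smooth the classical bad example for maximum coverage, and let each group of items make the individual items of the previous group nearly redundant.

*Proof.* Choose $\bar\gamma>\gamma$ and an integer $m$ such that $\beta=1-\bar\gamma/m$ satisfies $\bar\gamma\beta>\gamma$. Let $w_i=(1-\beta)\beta^{i-1}$ for $1\le i\le m$, and let $w_{m+1}=\beta^m$. These weights sum to 1.

Put $\tau=(1-\beta)/2$. Define $\varphi$ by $\varphi(0)=0$, where $\varphi'$ equals 1 on $[0,1]$, falls linearly to 0 at $1+\tau$, and vanishes afterwards. With $\delta$, $\zeta$ and $\alpha$ as in Section 4.2, let $\vartheta(x)=\gamma x+(1-\gamma)\alpha(x)$. On $[0,1]\times[0,1/m]^m$, define

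$$F(x,z_1,\dots,z_m)=\sum_{i=1}^{m+1}w_i\,\varphi\big(\vartheta(x)+mz_i+\tau mz_{i+1}\big),\qquad z_{m+1}=z_{m+2}=0.$$

The function $F$ is concave in $(\vartheta,z_1,\dots,z_m)$, and its derivative in $\vartheta$ lies in $[0,1]$. For $x'>x$, the bounds $\gamma\le\vartheta'\le1$ give

$$\vartheta(x')-\vartheta(x)\le\vartheta'(x)(x'-x)/\gamma.$$

For $x'<x$, Eq. (13), or linearity if $\gamma=1$, gives

$$\vartheta(x')-\vartheta(x)\le(\vartheta'(x)-\zeta)(x'-x).$$

Hence Eq. (10) holds. For $\gamma=1$, the partial derivatives of $F$ are also non-increasing. Lemma 4 now gives a function $g$ on a group $O$ of size $k$ and groups $Z_1,\dots,Z_m$ of size $k/m$. It has $g(O)\ge\vartheta(1)\ge1-\delta$.

Suppose that the greedy solution consists of $Z_1,\dots,Z_{i-1}$ and a proper subset of $Z_i$. The terms of $F$ with index at most $i-2$ then have zero derivative. Therefore, for every $l>i$,

$$\partial_{z_i}F\ge\bar\gamma\beta^{i-1},\qquad \partial_{z_l}F\le(\beta+\tau)\bar\gamma\beta^{i-1},\qquad \partial_xF\le\gamma\beta^{i-2}.$$

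The first bound exceeds the other two by a constant independent of $k$. The gain of an item is the corresponding derivative divided by $k$, plus a term common to all items, plus $O(1/k^2)$. So for large $k$, the next item comes from $Z_i$.

By induction, the output is $Z_1\cup\dots\cup Z_m$. Its value is at most $(1+\tau)(1-\beta^m)+2\delta$. Taking $\bar\gamma$ close to $\gamma$, $m$ large and $\delta$ small proves the theorem. $\square$

## 5 Applications

Elenberg et al. (2018) derived the submodularity ratio from restricted strong concavity. The same hypotheses also give $\mu$, by a computation familiar from Shalev-Shwartz et al. (2010) and Fujii (2020).

Let $L:\mathbb R^{n\times d}\to\mathbb R$ be differentiable. Let $g(X)$ be the maximum of $L(W)-L(0)$ over the matrices whose rows outside $X$ vanish, and assume that these maxima are attained. Then $g$ is non-negative and monotone.

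**Lemma 6.** *Let $0<m<M$. For matrices $W,W'$ with at most $k$ non-zero rows each, suppose that*

$$L(W)+\langle\nabla L(W),W'-W\rangle-L(W')$$

*is at least $m\|W'-W\|_F^2$, and is at most $M\|W'-W\|_F^2$ when they differ in one row. Then Eq. (3) holds with $\gamma=\mu=m/M$ for all $|X|<k$ and $|Y|\le k$.*

*Proof.* Let $W$ and $W'$ be maximizers for $X$ and $Y$, and let $G=\nabla L(W)$. The rows of $G$ in $X$ vanish. Apply the first hypothesis, drop the terms for $X\cap Y$, and maximize over each row of $W'$ in $Y\setminus X$. This gives

$$g(Y)-g(X)\le\sum_{v\in Y\setminus X}\frac{\|G_v\|^2}{4m}-m\sum_{u\in X\setminus Y}\|W_u\|^2.$$

By the second hypothesis, setting row $v$ of $W$ to $G_v/(2M)$ shows that $g_v^+\ge\|G_v\|^2/(4M)$. Setting row $u$ to zero shows that $g_u^-\le M\|W_u\|^2$. Substituting these bounds proves the lemma. $\square$

### 5.1 Bayesian Experimental Design with Costs

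Let $g(X)$ be the total variance of a target vector that is explained by its best linear predictor from the observations in $X$. Scale the observations to unit variance, which does not change $g$. Let $C$ be their correlation matrix, and let $R$ be their covariance with the target. Then $g$ has the form above, with

$$L(W)=2\langle R,W\rangle-\langle W,CW\rangle.$$

Lemma 6 applies with $M=1$ and $m=\lambda$, where $\lambda\in(0,1)$ is any lower bound on the eigenvalues of the principal submatrices of $C$ of order at most $2k$.

In Bayesian A-optimal design, the target has prior $\mathcal N(0,\Sigma)$. Observation $i$ is its inner product with a vector $\mathbf v_i$, plus independent Gaussian noise of variance $\sigma^2$. The covariance matrix of the observations is at least $\sigma^2I$, so we may take

$$\lambda=\big(1+\max\nolimits_i\mathbf v_i^{\mathrm T}\Sigma\mathbf v_i/\sigma^2\big)^{-1}.$$

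This is at least the bound $(1+\max_i\|\mathbf v_i\|^2\lambda_{\max}(\Sigma)/\sigma^2)^{-1}$ on $\gamma$ used by Harshaw et al. (2019) and Qian (2021). By Theorem 2, the GSEMO obtains

$$g(X)-c(X)\ge\Big(1-(1-\lambda^2)^{1/\lambda}-\epsilon-\frac{\lambda^2}{(1-\lambda^2)k}\Big)g(Y)-c(Y).$$

Without costs, Theorem 1 removes the term that depends on $k$.

**Table 2.** Leading coefficients of $g(Y)$ at the six parameter values used in the experiments of Qian (2021).

| $\lambda$ | 0.281 | 0.456 | 0.567 | 0.621 | 0.800 | 0.840 |
|---|---|---|---|---|---|---|
| Previous | 0.245 | 0.366 | 0.433 | 0.463 | 0.551 | 0.568 |
| This work | 0.254 | 0.400 | 0.495 | 0.544 | 0.721 | 0.767 |

### 5.2 Sparse Regression

For a scalar target, $g$ is proportional to the $R^2$ objective, and the greedy algorithm is forward regression. By Theorem 1, the GSEMO approaches the ratio $1-(1-\lambda^2)^{1/\lambda}\ge\lambda^2$. Forward regression has no such guarantee.

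**Example 1.** Let $k\ge16$ be a multiple of 8. Take $k/8-1$ items of a first type, with $(b_i,u_i)=(2,4)/\sqrt k$. Take $k$ items of a second type, with $(b_i,u_i)=(1,1)/\sqrt k$. The observations have covariance matrix $I+uu^{\mathrm T}$, and their covariances with the target are $b$.

Here we may take $\lambda=1/(1+16/k)$, and

$$g(X)=\sum_{i\in X}b_i^2-\frac{(\sum_{i\in X}b_iu_i)^2}{1+\sum_{i\in X}u_i^2}.$$

Suppose that $j\le k/8-2$ items have been chosen, all of the first type, and let $p=1/(1+16j/k)$. The gains of the two types are

$$\frac{4p^2}{k+16p}\ge\frac{4p^2}{k+16}\qquad\text{and}\qquad\frac{p^2(1+8j/k)^2}{k+p}<\frac{4p^2(1-8/k)^2}k.$$

The first is larger, because $(1-8/k)^2(1+16/k)\le1$ by the AM–GM inequality. So forward regression takes every item of the first type. As $k\to\infty$, its value tends to

$$\frac{11}8-\frac{(15/8)^2}{31/8}=\frac{29}{62}.$$

The $k$ items of the second type have value $1/2$. Thus, for every $\lambda<1$, the worst-case ratio of forward regression is at most $29/31<0.936$. The GSEMO exceeds this ratio on every instance with $\lambda\ge0.97$.

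The same separation holds for Bayesian design. Take $\Sigma=\mathrm{diag}(1,\tau^4)$, $\sigma=1$ and $\mathbf v_i=(\tau b_i,u_i/\tau^2)$. As $\tau\to0$, the design objective divided by $\tau^2$ converges to the function above, and the strict comparisons persist.

### 5.3 Coverage with Diminishing Rewards

Let $g(X)=\sum_i\varphi(|X\cap S_i|)$ for sets $S_i\subseteq V$, with $\varphi(0)=0$. Suppose that the increments $\varphi_j=\varphi(j)-\varphi(j-1)\ge0$ satisfy $\mu\varphi_j\le\varphi_{j+1}\le\varphi_j$. Summing the inequalities $\varphi(j')-\varphi(j)\le\varphi_{j+1}(j'-j)$ shows that $g$ is $(1,\mu)$-concave.

Ordinary coverage has $\mu=0$. Proportional approval voting has $\varphi_j=1/j$ and $\mu=1/2$, so the GSEMO approaches the ratio $3/4$. For comparison, the optimal ratio for that problem is about $0.7965$, obtained by rounding a linear program (Dudycz et al., 2020).

## 6 Conclusion

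For monotone $(\gamma,\mu)$-concave functions under a size constraint, the best ratio attainable with subexponentially many evaluations is $1-(1-\gamma\mu)^{1/\mu}$. The unmodified GSEMO approaches it for all parameter values at once, while the greedy algorithm remains at $1-e^{-\gamma}$. With modular costs, a distorted objective gives the optimal trade-off between value and cost. The gain comes from keeping a solution of each size and improving it from both adjacent sizes. A tailored forward–backward method could follow the same path, but the GSEMO needs no such design.

The optimality statement concerns the whole class in the value oracle model. On a particular application, an algorithm that exploits the underlying matrices or sets may do better. The exact ratio of the GSEMO on sparse regression itself remains open.
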